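# Noise Only the Landslides: The Optimal Expected Error of Private Majority Ensembling

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Zhang and Joshi (2024) ask how accurately an $m\epsilon$-differentially private algorithm can compute the majority of $K$ $\epsilon$-differentially private votes. They pose the question as a minimization of expected error under a uniform prior. We determine the value of this problem up to an absolute constant factor. For every odd $K$, every integer $1\le m<K/2$ and every $\epsilon>0$, it is

$$\Theta\Big(\min\Big\{1,\frac{K(1+m\epsilon)}{m^2}\Big\}\; e^{-m\epsilon}\,\Pr\big[\,|\mathrm{Bin}(K,\tfrac12)-\tfrac K2|>m\,\big]\Big).$$

The rule that attains this value reverses the usual design principle. It publishes the exact majority whenever the vote is close, and adds noise only when the margin exceeds $2m$. The reversal is necessary: every rule whose noise is nonincreasing in the margin loses a factor $\Omega(e^{m^2/K})$.

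## 1 Introduction

A common way to make a prediction under differential privacy (DP) is to poll several models and publish a noisy majority (Dwork & Feldman, 2018; Papernot et al., 2018). If each model is already private, the aggregator should need less noise. Jiang, Zhang and Joshi (2024), henceforth JZJ, formalize this task. We study its pure DP form.

**Problem 1.1 (Private Majority Ensembling).** Let $K$ be odd and let $m\ge1$ be an integer. Mechanisms $M_1,\dots,M_K$, each $\epsilon$-DP, run with independent coins on one dataset and return votes $S_i\in\{\pm1\}$. An aggregator sees only the votes and outputs $\pm1$. It is *private* if its output is $m\epsilon$-DP for every choice of the mechanisms. How close to the majority can a private aggregator be?

JZJ introduce the DaRRM framework, which returns the majority with a vote-dependent probability $\gamma$ and a fair coin otherwise. For identically distributed votes, they prove that the majority of $2m-1$ subsampled votes is $m\epsilon$-DP. This gains a factor of 2 over composition. For general votes, they propose choosing $\gamma$ to minimize the expected error under a prior, by default the uniform one (their Eq. 2), and they proceed numerically.

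Their explicit constructions follow a natural principle: a close vote is fragile and needs the most noise, while a landslide is stable and needs the least. Their Appendix B adopts this principle as a monotonicity assumption. How small can the expected error be, and can a monotone rule achieve it?

### 1.1 Our Contributions

**No Noise on Close Votes.** We show that it is private to publish the exact majority at margins below $2m$, and to flip it with probability $1/(2\cosh m\epsilon)$ at larger margins (Theorem 3.1). This holds for every $K$, and the votes need not be identically distributed. No private aggregator is exact on a wider range of close votes.

**A Matching Lower Bound.** With a suitable flip probability, this rule has the least possible expected error, up to a constant independent of $K$, $m$ and $\epsilon$ (Theorem 4.2). The bound covers all aggregators, including asymmetric ones and those outside DaRRM.

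**The Cost of Monotonicity.** Every monotone noise function is suboptimal by a factor $\Omega(e^{m^2/K})$ (Theorem 5.1). When $\sqrt K\ll m\ll K$ and $\epsilon\ll m/K$, its error is at least the optimal error raised to the power $1/4+o(1)$.

## 2 Background

### 2.1 Related Work

**Private Majority.** JZJ is the closest work. We use its model, its error metric and its reduction of the privacy constraints to corner points. Its only lower bound concerns $m=1$. We know of no earlier estimate of the optimal value of its optimization problem.

**Composition and Purification.** Kairouz et al. (2015) give the optimal approximate DP guarantee for releasing all $K$ votes. Mixing a finite output with the uniform distribution turns approximate DP into pure DP. This is folklore (Huang & Canonne, 2022, Lemma 3.2; see also Lin et al., 2025). Together these tools give a private majority with constant $\gamma$, so Theorem 5.1 applies to it.

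**Margins and Stability.** Propose-Test-Release (Dwork & Lei, 2009) and the data-dependent analysis of PATE (Papernot et al., 2018) benefit from stable inputs. Hillebrand et al. (2026) prove that private voting rules need a large margin to be reliable. In these works the votes have no privacy of their own. Our rule is possible because here each vote is already private.

**Mechanisms from Linear Programs.** Ghosh et al. (2009) minimize prior-averaged loss by linear programming. Cormode et al. (2017) observe that such optima can have gaps and spikes, and remove them with constraints such as monotonicity. Our separation quantifies a related phenomenon for ensembling.

### 2.2 Preliminaries

A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(\mathcal D)\in A]\le e^\epsilon\Pr[M(\mathcal D')\in A]+\delta$ for all events $A$ and adjacent datasets $\mathcal D,\mathcal D'$. It is $\epsilon$-DP if $\delta=0$.

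The *margin* is the odd integer $X=\sum_iS_i$, and $g(S)=\mathbb I\{X>0\}$. We identify an aggregator with its probability $h(S)$ of returning $+1$.

**Definition 2.1 (Error and Risk, following JZJ).** Let $p_i=\Pr[S_i=1]$. The *error* of $h$ at $p$ is the total variation distance $|\mathbb E[h(S)-g(S)\mid p]|$. The *risk* $\mathcal R(h)$ is the expected error when the $p_i$ are drawn independently from a prior $\mathcal T$ on $[0,1]$.

Throughout, $\mathcal T$ has mean $1/2$, and $\sigma=4\operatorname{Var}(\mathcal T)$. The uniform prior has $\sigma=1/3$. The prior plays no role in the privacy requirement.

**Definition 2.2 (Noise Profile).** For odd $x>0$ and uniformly random votes, let

$$\nu(x)=\mathbb E[1-h(S)\mid X=x]+\mathbb E[h(S)\mid X=-x].$$

We call $h$ *monotone* if $\nu$ is nonincreasing. For DaRRM with symmetric $\gamma$, we have $\nu=1-\gamma$.

**Notation.** Let $b_n$ be the probability mass function of a sum of $n$ fair signs, and let $w=b_K$. Let

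$$P_n(y)=b_n(y)\,e^{\epsilon y/2}/\cosh^n(\epsilon/2).$$

This is the law of a sum of $n$ independent signs, each equal to $+1$ with probability $q=e^\epsilon/(1+e^\epsilon)$. Put

$$\lambda=e^{m\epsilon},\qquad \kappa=\min\Big\{1,\frac{K(1+m\epsilon)}{m^2}\Big\},\qquad T=\sum_{|x|>2m}w(x),\qquad V=\frac{\kappa T}{\lambda}.$$

The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 A Private Majority That Is Exact on Close Votes

> **Algorithm 1: Landslide Randomized Response, $\mathsf{LRR}_\eta$**
>
> 1. Collect the votes and compute the margin $X$.
> 2. If $|X|<2m$, output $\operatorname{sign}(X)$.
> 3. Otherwise, output $-\operatorname{sign}(X)$ with probability $\eta$, and $\operatorname{sign}(X)$ with probability $1-\eta$.

This is DaRRM with $\gamma=1$ on close votes and $\gamma=1-2\eta$ on landslides. The following theorem is proved in Appendix A.

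**Theorem 3.1 (Privacy).** *$\mathsf{LRR}_\eta$ is private for $\eta=1/(2\cosh m\epsilon)$. If $\kappa\le1/36$, it is also private for $\eta=18\kappa e^{-m\epsilon}$.*

**Corollary 3.2 (Risk).** *The first choice of $\eta$ has risk at most $e^{-2m^2/K}/\cosh(m\epsilon)$. The smaller available choice has risk at most $36V$.*

*Proof.* The error is at most the probability of a flip. Averaged over the prior, the votes are uniform, so the risk is at most $\eta T$. Hoeffding's inequality gives $T\le2e^{-2m^2/K}$. If $\kappa>1/36$, the first choice satisfies $\eta\le1/\lambda\le36\kappa/\lambda$. Otherwise use the second. ∎

**Interpretation.** For $m\ge(K+1)/2$ the algorithm never adds noise. This recovers the corresponding part of JZJ's Theorem 4.1 without its i.i.d. assumption. In their simulation setting $K=101$, $m=20$, $\epsilon=0.1$, the risk is below $10^{-4}$. In general it tends to zero once $m\gg\sqrt K$. By contrast, a subsample of $o(K)$ uniform votes is asymptotically independent of $X/\sqrt K$. So by Lemma B.1, the majority of $2m-1$ subsampled votes has risk $\Omega(\sigma)$ whenever $m=o(K)$.

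**Intuition.** The exact majority violates privacy only if some output is much less likely on one dataset than on its neighbor. This requires the typical margin to lie well on the opposite side of zero. But then a fluctuation outward, past $2m$, competes with a fluctuation back across zero. Flipping the landslides therefore supplies the missing probability.

## 4 A Matching Lower Bound

From now on, assume $m\le(K-1)/2$. The lower bound uses privacy only through the next inequality. Both results of this section are proved in Appendix B.

**Lemma 4.1 (Necessary Noise).** *Let $m<n\le K-m$ and $n\equiv m+1\pmod 2$. Every private aggregator satisfies*

$$\sum_{x>0}(1-e^{-\epsilon x})P_n(x+m)\;\le\;\lambda\sum_{x>0}\nu(x)(1-e^{-\epsilon x})P_n(x-m).\tag{1}$$

For $n=m+1$, the left side is positive and the right side involves only $x\le2m+1$. So no private aggregator is exact on all $|X|\le2m+1$, and the window of Algorithm 1 cannot be widened.

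**Theorem 4.2 (Optimal Risk).** *Every private aggregator has risk at least $c\sigma V$. In particular, under the uniform prior,*

$$cV\;\le\;\min_{h\text{ private}}\mathcal R(h)\;\le\;36V.$$

**Interpretation.** Ordinary randomized response on the majority of non-private votes has error at most $1/(1+e^{m\epsilon})$. The factor $\kappa T$ measures the entire further benefit of having private voters. It is of constant order when $m=O(\sqrt K)$.

**Intuition.** Each $n$ in (1) forces a weighted average of the noise to be large. We choose $n$ so that the weights, measured against the prior, peak at a prescribed margin just above $2m$. A maximal inequality then shows that a small total amount of noise cannot satisfy all these constraints.

**Scope.** The theorem concerns the objective stated in JZJ's Eq. 2. Their experiments use a surrogate that integrates over $[1/2,1]^K$ (their Appendix C.2.2). That prior has mean $3/4$ and is not covered here. Their lower bound for $m=1$ (their Lemma 3.2) is argued on particular i.i.d. instances, and does not hold at every $p$: Algorithm 1 has zero error at $p=(1,1,0)$. Appendix B.5 gives a partial extension of our bounds to approximate DP.

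## 5 The Cost of Monotone Noise

Constant $\gamma$, subsampling, and the amplified subsampling rule of JZJ are all monotone. The following theorem is proved in Appendix C.

**Theorem 5.1 (Monotone Rules Are Exponentially Suboptimal).** *Every private monotone aggregator has risk at least $c\sigma\Pi V$, where*

$$\Pi=\prod_{i=m+1}^{2m}\Big(1+\frac iK\Big)\ge e^{m^2/K}.$$

**Interpretation.** Under the uniform prior, monotonicity costs an unbounded factor once $m\gg\sqrt K$, whatever $\epsilon$ is. Suppose also that $m\ll K$ and $\epsilon\ll m/K$. Then $\ln\Pi\sim3m^2/(2K)$, and the usual binomial tail estimate gives $\ln V\sim-2m^2/K$. Thus the optimal risk is $e^{-(2+o(1))m^2/K}$, while every monotone rule has risk at least $e^{-(1/2+o(1))m^2/K}$.

## 6 Conclusion

Under pure DP and the uniform prior, a noise function with two values solves private majority ensembling up to a constant factor, and monotone noise functions can be exponentially worse. The result is also a caution about the objective. A product prior with mean $1/2$ treats consensus as rare, and Algorithm 1 gives up accuracy on consensus. It suits ensembles whose votes are usually close. Sharp bounds for biased priors and for all $\delta>0$ are not settled here.

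## A Details of Section 3

**Roadmap.** We reduce privacy to two families of signed sums. We then cancel each positive term against a negative one, by reflecting about $0$ or about $m$.

### A.1 Reducing the Privacy Constraints

Define

$$\beta(y)=P_n(y)-\lambda P_n(-y)=P_n(y)\big(1-e^{-\epsilon(y-m)}\big).$$

For Algorithm 1, view $h$ as a function on all odd integers. It takes the values $\eta,0,1,1-\eta$ on the four intervals cut out by $-2m,0,2m$.

**Lemma A.1.** *Algorithm 1 is private if, for all $0\le n\le K$ and all integers $s\equiv n+1\pmod2$,*

$$\Phi_+:=\sum_yh(y-s)\beta(y)\le0\qquad\text{and}\qquad\Phi_-:=\sum_yh(s-y)\beta(y)\le0,$$

*where $y$ ranges over integers with the parity of $n$.*

*Proof.* Let $p_i,p_i'$ be the vote probabilities on adjacent datasets. The quantity $\mathbb E_{\mathcal D}h(X)-\lambda\mathbb E_{\mathcal D'}h(X)$ is affine in each pair $(p_i,p_i')$. As in JZJ's Lemma 5.1, it suffices to bound it when each pair is a corner of the $\epsilon$-DP region: $(0,0)$, $(1,1)$, $(q,1-q)$ or $(1-q,q)$.

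Two voters of types $(q,1-q)$ and $(1-q,q)$ have a sum with the same law on both datasets. Conditioning on that sum writes the quantity as an average over cases in which these two voters are constant. Repeating this, we may assume that all $n$ nonconstant voters have the same type. The two types give $\Phi_+$ and $\Phi_-$. The output $-1$ has probability $h(-X)$, so it gives the same two families. ∎

Fix $n$. Then $\beta(y)$ is a positive multiple of $b_n(y)\sinh(\epsilon(y-m)/2)$, so only terms with $y>m$ can be positive. For $y>m$ we have

$$\beta(y)+\beta(2m-y)\le0,\tag{2}$$

$$\beta(y)+\lambda^{-1}\beta(-y)\le0,\tag{3}$$

$$\beta(y)+\frac{\beta(-y)}{2\cosh m\epsilon}\le0\qquad\text{if }y\le3m.\tag{4}$$

Inequality (2) holds because $b_n(2m-y)\ge b_n(y)$. For (3) and (4), note that $\sinh(\epsilon(y-m)/2)/\sinh(\epsilon(y+m)/2)$ increases to $1/\lambda$, and equals $1/(2\cosh m\epsilon)$ at $y=3m$. Finally, $Y\sim P_n$ stochastically dominates $-Y$, so

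$$\sum_{y<t}\beta(y)\le0\qquad\text{for every }t.\tag{5}$$

### A.2 Proof of Theorem 3.1

By parity, $y$ never equals $\pm s$ plus an even integer.

**Part I: $\Phi_-\le0$ for every $\eta\in[0,1/2]$.** Write

$$h(s-y)=(1-2\eta)\,\mathbb I\{y<s\}+\eta H(y),$$

where $H$ takes the values $1,2,0,1$ on the intervals cut out by $s-2m,\ s,\ s+2m$. By (5), it suffices to show $\sum H(y)\beta(y)\le0$. Regard $H(y)$ as a number of units at $y$. We match each unit at a point $y>m$ with a distinct unit at $-y$ or $2m-y$. By (2) and (3), each matched pair contributes at most zero, as does each unmatched unit.

- *Case $s\le m$.* A point $y>m$ carries at most one unit. Match it to $-y$ if $-y<s$. Otherwise match it to $2m-y$, which exceeds $s+2m$. These targets are distinct and have $H\ge1$.
- *Case $s>m$.* Now $H\ge1$ on all $y\le m$. Match one unit at each $y\in(m,s)$ to $2m-y$, which exceeds $2m-s$. Each point $y>m$ has at most one unit left, and only if $y>s-2m$. Match that unit to $-y$, which is below $2m-s$.

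**Part II: $\Phi_+\le0$ for $\eta=1/(2\cosh m\epsilon)$.** Here $1-\eta\le\lambda\eta$, so (3) gives

$$(1-\eta)\beta(y)+\eta\beta(-y)\le0\qquad(y>m).\tag{6}$$

For $y>m$, put $\varphi(y)=h(y-s)\beta(y)+\eta\beta(-y)$. By (4) and (6), $\varphi(y)\le0$ unless both $y>3m$ and $s<y<s+2m$. Call such a point *exceptional*.

*Case $s\le m$.* There are no exceptional points. If $y>2m-s$, then $h(-y-s)=\eta$, so the terms at $\pm y$ sum to $\varphi(y)\le0$. If $m<y<2m-s$, pair $y$ with $2m-y\in(s,m)$. Since $h$ is nonincreasing on positive margins, the partner has at least as large a coefficient, and (2) applies. All these pairs are disjoint.

*Case $s>m$.* Now $h(-y-s)=\eta$ for every $y>m$, so $\Phi_+\le\sum_{y>m}\varphi(y)$. If $y$ is exceptional, then $y-2m>m$ and $h(y-2m-s)=0$. In particular, $y-2m$ is not exceptional. By (2),

$$\varphi(y-2m)=\eta\beta(2m-y)\le-\eta\beta(y).$$

Hence $\varphi(y)+\varphi(y-2m)\le0$ by (6).

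**Part III: $\Phi_+\le0$ for $\eta=18\kappa/\lambda$ when $\kappa\le1/36$.** We may assume $m<K/2$, since otherwise the algorithm does not depend on $\eta$. Put $L=9K/m$. The hypothesis gives $\eta\le1/2$, $L\le m/2$ and $\epsilon\le m/(4K)$. Since $(1+t)(1-e^{-t})\ge t$, it also gives

$$\eta(\lambda-1)\ge2\epsilon L.$$

Let $Y\sim P_n$ and $B(t)=\sum_{y>t}\beta(y)$. The function $B$ is nondecreasing for $t\le m$. It is nonincreasing and nonnegative for $t\ge m$. For $m/2\le y\le n$,

$$\frac{P_n(y+2)}{P_n(y)}=e^\epsilon\frac{n-y}{n+y+2}\le e^{\epsilon-y/K}\le e^{-m/(4K)}.$$

For $t\ge m/2$, comparison with a geometric law therefore gives $\mathbb E(Y-t)_+\le(2+8K/m)\Pr[Y>t]\le L\Pr[Y>t]$. Since $\beta(y)\le\epsilon(y-m)P_n(y)$,

$$B(t)\le\epsilon(t-m+L)\Pr[Y>t]\qquad(t\ge m/2).\tag{7}$$

Now write

$$\Phi_+=B(s)-\eta B(s+2m)+\eta\sum_{y<s-2m}\beta(y).$$

*Case $s\le m-L$.* By (7), $B(s)\le B(m-L)\le0$. If $B(s+2m)<0$, then $s+2m<m$, so $B(s)\le B(s+2m)\le\eta B(s+2m)$. Thus the first two terms always have a nonpositive sum. The last term is nonpositive by (5).

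*Case $s>m-L$.* Now $B(s+2m)\ge0$. Let $t=\max\{m,2m-s\}$, so $t\le m+L$. We have $B(s)\le B(t)$, by (2) if $s<m$ and by monotonicity otherwise. The signs of $\beta$ give

$$\sum_{y<s-2m}\beta(y)\le\sum_{|y|>t}\beta(y)=-(\lambda-1)\Pr[|Y|>t].$$

By (7), $\Phi_+\le\big(2\epsilon L-\eta(\lambda-1)\big)\Pr[Y>t]\le0$. ∎

## B Details of Section 4

**Roadmap.** We bound the risk below by a weighted sum of $\nu$, prove Lemma 4.1, choose the values of $n$, and combine the resulting constraints.

Sums over $x$ run over positive odd integers up to $K$. Put

$$\bar m=\max\{m,\sqrt K\},\quad \ell=\frac K{\bar m},\quad \xi=\min\{1,\epsilon\ell\},\quad w_0=w(2m+1),\quad V^*=\frac{\xi\,\ell\,w_0}{\lambda\min\{1,\epsilon\bar m\}}.$$

Let $\psi(t)=\ln\frac{1+t}{1-t}$. For even $j$, we have $w(j+1)/w(j-1)=e^{-\psi(j/(K+1))}$. Also $\psi(t)\ge2t$ on $[0,1)$, and $\psi(t)\le3t$ on $[0,1/2]$. Telescoping gives, for odd $x>2m$,

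$$\frac{w(x)}{w_0}\le e^{-(x^2-(2m+1)^2)/(4K)},\qquad\text{and}\qquad\frac{w(x)}{w_0}\ge e^{-(x^2-(2m+1)^2)/K}\ \text{ if }x\le\frac K2.\tag{8}$$

Consequently $T\le2w_0\sum_{i\ge0}e^{-(2im+i^2)/K}\le4\ell w_0$. We also have $\kappa\le2\xi/\min\{1,\epsilon\bar m\}$. This is immediate for $m\le\sqrt K$, and otherwise follows by separating $m\epsilon\le1$ from $m\epsilon>1$. Hence $V\le8V^*$, and it suffices to prove the lower bounds with $V^*$ in place of $V$.

### B.1 From Risk to the Noise Profile

Errors in opposite directions can cancel in total variation. The next lemma limits this cancellation.

**Lemma B.1.** *Every aggregator satisfies $\mathcal R(h)\ge\sigma W/12$, where*

$$W=\sum_x\min\{1,x/\sqrt K\}\,w(x)\nu(x).$$

*Proof.* Given $p$, draw a second, independent vote vector $S'$ with margin $X'$. The pairs $(S_i,S_i')$ are i.i.d., with uniform marginals and $\mathbb E[S_i'\mid S_i]=\sigma S_i$. Let $\phi(t)$ be $t/(3\sqrt K)$ clipped to $[-1,1]$. Then $\mathbb E[\phi(X')\mid S]=u(X)$ for an odd function $u$. Since $|\phi|\le1$,

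$$\mathcal R(h)\ge\mathbb E\big[(g-h)(S)\,\phi(X')\big]=\sum_xw(x)\nu(x)u(x).$$

Changing one vote of $S$ shows that, for even $j$,

$$u(j+1)-u(j-1)=\sigma\,\mathbb E[\phi(Z+1)-\phi(Z-1)]\ge0.$$

Here $Z$ is the sum of the other $K-1$ votes of $S'$, with mean $\sigma j$ and variance at most $K$. If $|j|\le\sqrt K$, then $\mathbb EZ^2\le2K$, so $|Z|\le2\sqrt K$ with probability at least $1/2$. The increment is then at least $\sigma/(3\sqrt K)$. At least $\min\{x,\sqrt K/2\}$ such increments lie between $-x$ and $x$. Thus $u(x)\ge\frac\sigma{12}\min\{1,x/\sqrt K\}$. ∎

### B.2 Proof of Lemma 4.1

Take $n$ voters of type $(q,1-q)$ and $K-n$ constant voters whose votes sum to $-m$. Average the privacy constraint over all orderings of these voters. This gives

$$\sum_{j\text{ odd}}\bar h(j)\beta(m+j)\le0,$$

where $\bar h(j)$ is the mean of $h$ over vote vectors with margin $j$. Rearranging and using (2),

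$$\sum_x\beta(m+x)\le\sum_x\Big[(1-\bar h(x))\beta(m+x)+\bar h(-x)|\beta(m-x)|\Big]\le\sum_x\nu(x)|\beta(m-x)|.$$

Finally, $\beta(m+x)=(1-e^{-\epsilon x})P_n(x+m)$ and $|\beta(m-x)|=\lambda(1-e^{-\epsilon x})P_n(x-m)$. ∎

### B.3 Choosing the Hard Instances

**Lemma B.2.** *Let $z$ be odd with $2m<z\le K$. There is an $n\ge z-m$, admissible in Lemma 4.1, such that $R(x)=P_n(x-m)/w(x)$ has the following properties on positive odd $x$.*

- *(a) $R(j+1)\ge e^{\epsilon(1-j/(z-1))}R(j-1)$ for even $0<j<z$. In particular, $R$ is nondecreasing up to $z$.*
- *(b) If $z^2\le mK$, then $R$ is nonincreasing from $z$ on.*
- *(c) If $z=2m+1$, then $R\le2R(z)$ everywhere.*

*Proof.* Write $N=n+1$, $M=K+1$ and $\zeta=z-1$. For even $0<j<N+m$, the ratio $R(j+1)/R(j-1)$ equals

$$\rho_N(j)=e^\epsilon\cdot\frac{N+m-j}{M-j}\cdot\frac{M+j}{N-m+j}=\exp\Big(\epsilon-\psi\Big(\frac{j-m}N\Big)+\psi\Big(\frac jM\Big)\Big).\tag{9}$$

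Both fractions in the product are nonincreasing in $j$, because $N+m\le M$. Choose the least $N\in\{\zeta-m+2,\zeta-m+4,\dots,M-m\}$ with $\rho_N(\zeta)\ge1$. It exists because $(\zeta-m)/(M-m)\le\zeta/M$.

(a) Put $\theta=j/\zeta$, $a=(\zeta-m)/N$ and $a'=\zeta/M$. Then $\psi(a)-\psi(a')\le\epsilon$ and $(j-m)/N\le\theta a$. We claim that $\psi(\theta a)-\psi(\theta a')\le\theta\epsilon$. This is trivial if $a\le a'$. Otherwise it holds because $\psi$ has a power series with nonnegative coefficients. So $\ln\rho_N(j)\ge(1-\theta)\epsilon$.

If $N=\zeta-m+2$, then $R$ vanishes beyond $z$, and (b) and (c) follow. Otherwise, minimality gives $\rho_{N-2}(\zeta)<1$. By (9), this forces $N-2<M(1-m/\zeta)$. Setting $Q=N-2-m+\zeta$, we obtain $Q<(M+\zeta)(1-m/\zeta)$. Also

$$\frac{\rho_N(\zeta+2)}{\rho_{N-2}(\zeta)}=\frac{M-\zeta}{M-\zeta-2}\cdot\frac{M+\zeta+2}{M+\zeta}\cdot\frac Q{Q+4}.\tag{10}$$

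(b) The first two factors in (10) have product $1+\frac{4M}{(M-\zeta-2)(M+\zeta)}$. So (10) is at most $1$ provided $Q\le(M+\zeta)(1-(\zeta+2)/M)$. This holds because $\zeta(\zeta+2)\le mM$. Hence $\rho_N(\zeta+2)<1$, and all later ratios are no larger.

(c) Since $Q\le M+\zeta$, the last two factors in (10) have product at most $1$. The first is at most $2$. Thus $R(z+2)\le2R(z)$. If $R(z+4)>0$, compare the two fractions in $\rho_N(\zeta+4)$ with those in $\rho_{N-2}(\zeta)$:

$$\frac{N-m-4}{M-2m-4}\le\frac{N-m-2}{M-2m},\qquad\frac{M+\zeta+4}{Q+6}\le\frac{M+\zeta}Q.$$

The first inequality uses $N-2<M/2$, and the second uses $Q\le M+\zeta$. So $\rho_N(\zeta+4)<1$, and $R$ is nonincreasing from $z+2$ on. ∎

### B.4 Proof of Theorem 4.2

Define

$$f(x)=\min\{1,\epsilon x,x/\sqrt K\}\,w(x)\nu(x),\qquad J(x)=\max\big\{1,\min\{\sqrt K/x,\epsilon\sqrt K\}\big\}.$$

Then $Jf=\min\{1,\epsilon x\}\,w\nu$, and (1) implies

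$$\sum_{x>2m}\big(1-e^{-\epsilon(x-2m)}\big)w(x)R(x)\le\lambda\sum_xJ(x)f(x)R(x).\tag{11}$$

**Part I: Choosing a target.** Let $k=\lfloor\ell/16\rfloor$. Consider the $k+1$ targets $z=2m+1+2i$ with $2k\le i\le3k$. Let $f^*(z)$ be the largest average of $f$ over an interval of odd integers containing $z$.

The discrete Hardy–Littlewood maximal inequality states that $\#\{z:f^*(z)>\alpha\}\le2\|f\|_1/\alpha$. (Cover this set by witnessing intervals, and pass to a subcover in which each point is covered at most twice.) Hence some target satisfies

$$f^*(z)\le3\|f\|_1/(k+1).$$

Fix this $z$ and take $R$ from Lemma B.2. Put $z_\pm=z\pm2k$, let $I$ be the set of odd integers in $[z_-,z_+]$, and let $\Lambda=\sum_{x\in I}R(x)>0$.

If $k=0$, then $I=\{2m+1\}$ and property (c) applies. If $k\ge1$, then $m\le K/16$, so $z\le2m+\ell/2\le\sqrt{mK}$ and property (b) applies. In that case also $z_+\le2m+\ell\le K/2$. In both cases,

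$$z_-\ge z/2,\qquad z\ge\sqrt K/8,\qquad R(z_\pm)\le\Lambda/(k+1).$$

**Part II: The left side of (11).** For $x\in I$, we have $x-2m\ge2k+1\ge\ell/16$. Also $w(x)\ge e^{-5}w_0$, by (8) and $\ell(4m+\ell)\le5K$. Therefore

$$\big(1-e^{-\epsilon(x-2m)}\big)w(x)\ge c\,\xi w_0\qquad(x\in I).\tag{12}$$

So the left side of (11) is at least $c\,\xi w_0\Lambda$.

**Part III: The right side of (11).** For $x>z/4$, we have $J(x)\le32$. For $x\le z/4$, which forces $z\ge5$, property (a) gives

$$\ln\frac{R(z_-)}{R(x)}\ge\epsilon\,\frac{z_--x}2\Big(1-\frac{x+z_-}{2(z-1)}\Big)\ge\epsilon\cdot\frac z8\cdot\frac7{32}\ge\frac{\epsilon z}{40},$$

while $J(x)\le1+8\epsilon z\le320e^{\epsilon z/40}$. Together with Lemma B.2, these bounds show that

$$J(x)R(x)\le320\max\{R(z_-),R(z_+)\}\le\frac{320\Lambda}{k+1}\qquad(x\notin I).$$

On $I$, the function $R$ is a nonnegative combination of indicators of intervals containing $z$. Hence $\sum_{x\in I}J(x)f(x)R(x)\le32f^*(z)\Lambda$. The right side of (11) is therefore at most $C\lambda\|f\|_1\Lambda/(k+1)$. Comparing with Part II,

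$$\|f\|_1\ge c\,\xi\ell w_0/\lambda.\tag{13}$$

**Part IV: Returning to the risk.** By Lemma B.1, it remains to prove $W\ge cV^*$. If $\epsilon\bar m\ge1$, this follows from $W\ge\|f\|_1$ and (13).

If $\epsilon\bar m<1$, then $\lambda\le e$ and $\xi=\epsilon\ell$. So (13) gives $\sum_xx\,w(x)\nu(x)\ge c_1\ell^2w_0$ for an absolute constant $c_1>0$. Let $A\ge5$. The terms with $x\le A\bar m$ sum to at most $A\bar mW$. By (8) and $\nu\le2$, the other terms sum to at most

$$2w_0\sum_{x>A\bar m}xe^{-x^2/(8K)}\le Cw_0Ke^{-A^2\bar m^2/(16K)}\le Cw_0\ell^2/A^2.$$

For a large absolute constant $A$, this is at most $c_1\ell^2w_0/2$. Hence $W\ge c\,\ell^2w_0/\bar m\ge cV^*$. The upper bound in the theorem is Corollary 3.2. ∎

### B.5 Approximate Differential Privacy

If the votes are $(\epsilon,\Delta)$-DP, then Algorithm 1, with $\eta$ as in Theorem 3.1, is $(m\epsilon,1-(1-\Delta)^K)$-DP. Indeed, each pair $(p_i,p_i')$ is a mixture of an $\epsilon$-DP pair, with weight $1-\Delta$, and an arbitrary pair (Kairouz et al., 2015). Theorem 3.1 applies when all $K$ voters use the first component.

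The lower bound of Theorem 4.2 also holds for $(m\epsilon,\delta)$-DP aggregators when $\delta\le c\,\xi w_0$ for a small enough $c$. In this setting (1) and (11) gain an additive $\delta$. We have $\sum_xw(x)R(x)=\sum_{y>-m}P_n(y)\ge1/2=\sum_xw(x)$, so $\max R\ge1$ and $\Lambda\ge1/2$. The bound in Part II therefore absorbs $\delta$.

## C Details of Section 5

We prove Theorem 5.1 by applying Lemma 4.1 with $n=K-m$. Let $Y\sim P_n$.

**Part I: The left side of (1).** This side equals $\mathbb E(1-e^{-\epsilon(Y-m)})_+$, the expectation of a nondecreasing function of $Y$. It can only decrease if $P_n$ is replaced by $b_n$. For odd $2m<x\le K$,

$$\frac{b_{K-m}(x-m)}{w(x)}=\prod_{i=0}^{m-1}\Big(1+\frac{x-i}{K-i}\Big)\ge\Pi.$$

Sum over the set $I$ in (12), which has at least $\ell/16$ points. The left side of (1) is thus at least $c\,\Pi\,\xi\ell w_0$.

**Part II: The right side of (1).** We claim that, for nonincreasing $\nu$,

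$$\sum_x\nu(x)\min\{1,\epsilon x\}P_n(x-m)\le C\min\{1,\epsilon\bar m\}\,W.\tag{14}$$

Both sides are linear in $\nu$, so it suffices to take $\nu(x)=\mathbb I\{x\le\tau\}$ for odd $\tau\ge1$. We use the standard bounds $b_n\le C/\sqrt n$ and $w(x)\ge c/\sqrt K$ for odd $0<x\le\sqrt K$. The second gives $W\ge c\min\{1,\tau^2/K\}$.

Suppose $\tau>\sqrt K/4$, so that $W\ge c$. The left side of (14) is at most

$$\min\{1,\epsilon\,\mathbb E|Y+m|\}\le\min\{1,\epsilon(m+K\epsilon+\sqrt K)\}\le3\min\{1,\epsilon\bar m\}.$$

The last step uses $K\epsilon\le\bar m$ when $\epsilon\bar m\le1$.

Suppose instead that $\tau\le\sqrt K/4$. Apply $\ln\cosh v\ge tv-t^2$, valid for $0\le t\le1$, with $v=\epsilon/2$ and $t=1/\sqrt K$. Since $n\ge K/2$, this gives $\cosh^n(\epsilon/2)\ge e^{\epsilon\sqrt K/4-1/2}$. For $x\le\tau$, it follows that $P_n(x-m)\le CK^{-1/2}e^{-\epsilon\sqrt K/8}$. The left side of (14) is then at most

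$$C\,\frac{\tau^2}K\,\epsilon\sqrt K\,e^{-\epsilon\sqrt K/8}\le CW\min\{1,\epsilon\sqrt K\}.$$

This proves (14).

**Part III: Combining the bounds.** Parts I and II give $W\ge c\,\Pi V^*$. Lemma B.1 then gives $\mathcal R(h)\ge c\sigma\Pi V$. Finally, $\ln(1+t)\ge t\ln2$ on $[0,1]$, so

$$\ln\Pi\ge\frac{3\ln2}2\cdot\frac{m^2}K\ge\frac{m^2}K.\qquad∎$$
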